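# The Price of Convex Penalties for Multiclass Sparse Linear Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether convex penalties can replace complexity penalties in sparse multinomial logistic regression when no bound is imposed on the coefficients. The features are standard Gaussian, their number $d$ is polynomial in the sample size $n$, and the numbers of classes $L\ge2$ and of significant features $d_0\ge3$ are fixed. All rates hold up to logarithmic factors. Best subset selection estimates the class probabilities with squared Hellinger risk $1/n$. We show that the best worst-case rate that convex-penalized likelihood can guarantee over all such $d$, with optimal tuning, is exactly

$$n^{-1/3},\qquad n^{-1/(2L-1)},\qquad n^{-1/(2^L-1)}$$

for general convex penalties, for norms, and for convex penalties invariant to relabeling the features and classes and to changing the signs of features, respectively. Until $d/n$ reaches the corresponding rate, no penalty of the given type gains anything from sparsity. We also bound the misclassification excess risk from below. In particular, for $L\ge3$ the worst-case excess risk of group Slope and sparse group Slope with their standard weights is at least $n^{-1/2^{L-1}}$, whereas subset selection attains $n^{-1/2}$.

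## 1 Introduction

Feature selection for a high-dimensional classifier is usually developed in two steps. One first shows that a penalty on the model size yields the optimal error. Since this requires a combinatorial search, one then looks for a convex penalty with the same guarantee.

For multinomial logistic regression this program was carried out by Abramovich, Grinshtein and Levy (2021) and Levy and Abramovich (2023). The latter paper, building on Alquier, Cottet and Lecué (2019), treats a general norm penalty and applies it to group Slope, sparse group Slope and the nuclear norm. It bounds the error of the fitted class probabilities and deduces bounds for the misclassification excess risk. Its constants depend on a bound on the regression coefficients. Such a bound excludes well-separated classes, for which classification should be easiest. It is therefore important to know whether the bound is only a device of the proofs and, if not, whether a better convex penalty would remove it.

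We show that no convex penalty removes it, even for independent Gaussian features of which only three are significant, and even when an oracle chooses the tuning parameter. We also find the exact price, which depends on the symmetries of the penalty. The table gives the best worst-case squared Hellinger risk that can be guaranteed for all $d$ polynomial in $n$, for fixed $L$ and sparsity and up to logarithmic factors.

| Penalty | Optimal rate | Attained by |
|---|---|---|
| any convex penalty | $n^{-1/3}$ | a new asymmetric constraint |
| even, in particular any norm | $n^{-1/(2L-1)}$ | group Lasso with an arbitrary block of features almost unpenalized |
| symmetric in features and classes | $n^{-1/(2^L-1)}$ | group Lasso |

The three rates coincide for $L=2$, so their separation is a multiclass effect. For ten classes the exponents are $1/3$, $1/19$ and $1/1023$, while subset selection has exponent $1$. All three penalties of Levy and Abramovich (2023) belong to the last row. Their upper bounds, whose constants may grow with the coefficients, are not contradicted.

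Several limitations of regularization are known in linear models. Oymak et al. (2015) considered combinations of norms for simultaneous structures, and Zhang, Wainwright and Jordan (2017) separable penalties under badly conditioned designs. Celentano and Montanari (2022) and Tan, Yang and Rush (2026) found gaps between convex penalties and optimal procedures in proportional asymptotics. Compton and Schramm (2026) obtained a barrier for convex M-estimation under heteroskedastic noise. Traonmilin, Gribonval and Vaiter (2021) studied the best convex regularizer for noiseless recovery.

Closest in spirit is Bellec (2018), who contrasted the level of a convex penalty needed to suppress the noise with the bias it causes for large signals. Our lower bounds exploit the same conflict. Closest in setting are Chinot et al. (2022) and Stojanovic, Donhauser and Yang (2024), who established the rate $n^{-1/3}$ for one particular binary procedure, the maximum $l_1$-margin classifier, on noiseless data. For multiclass linear rules with Gaussian features, Diakonikolas, Iakovidis and Ma (2026) fit a direction for each pair of classes, which is not a penalized likelihood method. We are not aware of earlier polynomial lower bounds against all convex penalties in logistic regression, or of the dependence on $L$ and on symmetry found here.

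Section 2 introduces the model and the benchmark. Section 3 states the main results. Section 4 describes the example behind the lower bounds, and Section 5 discusses what remains open. The proofs are in the Appendix.

## 2 Sparse multinomial logistic regression

Let $\mathcal M=\{A\in\mathbb R^{d\times L}:A\mathbf 1=0\}$, and let $\mathcal M(s)$ consist of its matrices with at most $s$ nonzero rows. For a matrix $A$ with columns $a_1,\dots,a_L$ put

$$p_{A,l}(x)=\frac{\exp(a_l^Tx)}{\sum_k\exp(a_k^Tx)},\qquad \eta_A(x)=\arg\max_l a_l^Tx,$$

with ties broken in a fixed order. We observe independent pairs $(X_i,Y_i)$, $i\le n$, where $P(Y=l\mid X)=p_{B,l}(X)$ and $B\in\mathcal M(d_0)$ has columns $\beta_1,\dots,\beta_L$. The size of $B$ is unrestricted.

**Assumption 1.** $X\sim N(0,I_d)$. The numbers $L\ge2$, $d_0\ge3$ and $\gamma\ge2$ are fixed, and $n^{1/\gamma}\le d\le n^\gamma$.

This assumption is in force throughout. Positive constants $c,C$ depend only on $(L,d_0,\gamma)$, and all statements hold for $n$ larger than such a constant. We write $\Lambda=\ln n$, $|\cdot|$ for the Euclidean norm, and $\|A\|_{1,2}=\sum_j|A_{j\cdot}|$ for the group Lasso norm.

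The negative log-likelihood is $\mathcal L(A)=-\sum_i\ln p_{A,Y_i}(X_i)$. With $h^2(p,q)=\sum_l(\sqrt{p_l}-\sqrt{q_l})^2$, define the Hellinger loss and the misclassification excess risk

$$H^2(A,B)=E\,h^2\big(p_A(X),p_B(X)\big),\qquad \mathcal E(A)=P(Y\ne\eta_A(X))-P(Y\ne\eta_B(X)).$$

They satisfy $\mathcal E(A)\le E|p_A(X)-p_B(X)|_1\le2H(A,B)$.

The following benchmark shows that large coefficients cause no statistical difficulty.

**Proposition 1.** *Let $d_0\le s\le d$ and let $\widehat B$ minimize $\mathcal L$ over $\{A\in\mathcal M(s):\|A\|_{1,2}\le n^{2^L}\}$. Then*
$$\sup_{B\in\mathcal M(d_0)}E\,H^2(\widehat B,B)\le\Lambda^C\,\frac sn .$$

Thus subset selection ($s=d_0$) has Hellinger risk at most $\Lambda^C/n$ and excess risk at most $\Lambda^C/\sqrt n$. It solves $\binom d{d_0}$ convex programs, which is a polynomial number here. Using all the features ($s=d$) gives Hellinger risk at most $\Lambda^Cd/n$.

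A *convex penalty* is a convex function $Pen:\mathcal M\to(-\infty,\infty]$. It may depend on $n,d,L,d_0$ but not on the sample. Its *path* is the set of all $\widehat B$ with $Pen(\widehat B)<\infty$ such that

$$\mathcal L(\widehat B)\le\mathcal L(A)\quad\text{whenever}\quad Pen(A)\le Pen(\widehat B).\tag{1}$$

The path contains every minimizer of $\mathcal L+\lambda Pen$, $\lambda>0$, and every minimizer of $\mathcal L$ under a constraint $Pen\le R$. We judge a penalty by

$$\mathcal R(Pen)=\sup_{B\in\mathcal M(d_0)}E\inf_{\widehat B\in\,\mathrm{path}}H^2(\widehat B,B).$$

A lower bound for $\mathcal R(Pen)$ applies to every tuning rule, including rules that know $B$.

## 3 Main results

### 3.1 General convex penalties

**Theorem 1.** *Under Assumption 1, every convex penalty satisfies*
$$\mathcal R(Pen)\ge\Lambda^{-8}\min\Big\{\frac dn,\ d^{-1/2}\Big\}.$$
*There is a convex penalty with $\mathcal R(Pen)\le\Lambda^C\min\{d/n,\ n^{-1/3}\}$.*

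The penalty in the upper bound is explicit. For $\varepsilon=n^{-1/3}$ put

$$s_0=\lceil2n\varepsilon\Lambda^{2L+1}\rceil.\tag{2}$$

If $d<(2^L+1)s_0$, Proposition 1 with $s=d$ suffices. Otherwise take disjoint blocks of $s_0$ features: a block $J$, and a block $J_S$ for each $S\subseteq\{1,\dots,L\}$. Let $v_S$ be the indicator vector of $J_S$ scaled to unit length, and let $P$ be the projection onto the orthogonal complement of all the $v_S$. Write $\bar{\mathbf 1}_S=\mathbf 1_S-(|S|/L)\mathbf 1$. We maximize the likelihood over the compact convex set of matrices

$$F+\sum_S\big(Pb_S+\varepsilon\alpha_Sv_S\big)\bar{\mathbf 1}_S^T,\qquad|b_S|_1\le\alpha_S\le n^L,\tag{3}$$

where $F\in\mathcal M$ vanishes outside the rows $J$ and $\|F\|_F\le n^L$. The penalty is zero on this set and infinite elsewhere, so no tuning is needed.

In (3), coefficients that separate the classes in $S$ from the others force a proportional amount of the nearly irrelevant variable $v_S^TX$ into the same contrast. Each contrast is thereby regularized on its own scale. Noise injection is a classical regularizer (Bishop, 1995), and here a convex constraint produces it.

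### 3.2 Norms and even penalties

A penalty is *even* if $Pen(-A)=Pen(A)$. This covers every norm, and hence the general framework of Levy and Abramovich (2023).

**Theorem 2.** *Under Assumption 1, every even convex penalty satisfies*
$$\mathcal R(Pen)\ge\Lambda^{-8}\min\Big\{\frac dn,\ d^{-1/(2L-2)}\Big\}.$$
*There is a weighted group Lasso norm with $\mathcal R(Pen)\le\Lambda^C\min\{d/n,\ n^{-1/(2L-1)}\}$.*

Define $s_0$ by (2) with $\varepsilon=n^{-1/(2L-1)}$, and let $J$ be any set of $\min(d,s_0)$ features. The norm is

$$Pen(A)=\sum_{j\notin J}|A_{j\cdot}|+n^{-2L}\sum_{j\in J}|A_{j\cdot}|.\tag{4}$$

The features in $J$ will typically be pure noise. They serve to absorb a few training errors that the likelihood would otherwise charge very heavily.

### 3.3 Symmetric penalties

A penalty is *symmetric* if it is invariant under permutations of rows, sign changes of rows and permutations of columns. Examples are Lasso, ridge, elastic net, group Lasso, group Slope, sparse group Slope and the nuclear norm.

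**Theorem 3.** *Under Assumption 1, every symmetric convex penalty satisfies*
$$\mathcal R(Pen)\ge\Lambda^{-8}\min\Big\{\frac dn,\ \frac nd\Big(\frac{\sqrt d}{n}\Big)^{1/2^{L-2}}\Big\}.$$
*The group Lasso norm has $\mathcal R(Pen)\le\Lambda^C\min\{d/n,\ n^{-1/(2^L-1)}\}$.*

Let $\tau$ equal $1/3$, $1/(2L-1)$ or $1/(2^L-1)$ for general, even or symmetric convex penalties, respectively. The second term of each lower bound decreases in $d$ and meets $d/n$ at $d=n^{1-\tau}$. This gives the following.

**Corollary 1.** *Under Assumption 1, the following hold up to logarithmic factors for each of the three types of penalties.*

1. *If $d\le n^{1-\tau}$, then $\inf_{Pen}\mathcal R(Pen)$ is of order $d/n$, the rate obtained without any feature selection.*
2. *The maximum of $\inf_{Pen}\mathcal R(Pen)$ over $d$ is of order $n^{-\tau}$. In particular, the exponent in the threshold $n^{1-\tau}$ is sharp.*

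The upper bounds in Theorems 2 and 3 are proved for the constraint $Pen\le R$, where $R$ is a nonrandom power of two from a list of length $O(\ln n)$. Hence oracle tuning can be replaced, at the same rates, by fitting on half of the sample and applying the hold-out tests of Birgé (2006) to the other half.

### 3.4 Misclassification excess risk

For more than two classes the obstruction also affects the decision boundaries. The first result concerns arbitrary tuning, provided that the fitted probabilities have at least logarithmic accuracy.

**Theorem 4.** *Let Assumption 1 hold with $L\ge3$ and $d\ge n$. For every even convex penalty there is $B\in\mathcal M(3)$ such that, with probability at least $0.9$, every $\widehat B$ on the path with $H^2(\widehat B,B)\le\Lambda^{-8}$ satisfies*
$$\mathcal E(\widehat B)\ge d^{-1/(2L-4)}.$$
*For symmetric convex penalties the same statement holds with the bound $(n/d)\,n^{-1/2^{L-2}}$.*

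For $d\asymp n$ and $L\ge4$, both bounds are polynomially larger than $n^{-1/2}$. For penalties of the usual size, neither the proviso on $H^2$ nor the condition $d\ge n$ is needed.

**Theorem 5.** *Let Assumption 1 hold with $L\ge3$. Suppose that, for a fixed $a\ge0$ and all $A\in\mathcal M$,*
$$\Lambda^{-a}\sqrt n\,\|A\|_{1,2}\le Pen(A)\le\Lambda^a\sqrt n\,\|A\|_{1,2}.$$
*If $\widehat B$ minimizes $\mathcal L+Pen$, then, with constants depending also on $a$,*
$$\sup_{B\in\mathcal M(3)}E\,\mathcal E(\widehat B)\ge\Lambda^{-C}n^{-1/2^{L-1}}.$$

Theorem 5 covers group Slope and sparse group Slope with the weights of Levy and Abramovich (2023). Already for three classes their worst-case excess risk is at least $n^{-1/4}$, up to logarithms.

## 4 Example

All the lower bounds come from one model. Let $u_l$, $1\le l\le L-1$, be the unit vector proportional to $(1,l,l^2,0,\dots,0)^T$, and put

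$$\eta^*(x)=\min\{l:u_l^Tx>0\},\qquad\min\emptyset=L.$$

Thus $\eta^*(x)$ is the first $l$ at which the quadratic $x_1+x_2l+x_3l^2$ is positive. Let $\sigma(t)=1/(1+e^{-t})$.

The *list model with parameter $\varepsilon$* is defined as follows. If $\eta^*(X)\le L-2$, then $Y=\eta^*(X)$. Otherwise $Y=L-1$ with probability $\sigma(u_{L-1}^TX/\varepsilon)$, and $Y=L$ with the remaining probability. The Bayes classifier is $\eta^*$, and the Bayes risk is at most $C\varepsilon$. This model is the limit in total variation, as $T\to\infty$, of the models $B\in\mathcal M(3)$ with

$$\beta_l-\beta_L=T^{L-1-l}u_l/\varepsilon.\tag{5}$$

We give an informal account of the three exponents. Suppose that a fit $A$ has Hellinger loss of order $\varepsilon$, and put $w_l=|a_l-a_L|$. About $n\varepsilon$ observations have appreciable residuals, so the score of an irrelevant feature is of order $\sqrt{n\varepsilon}$. A penalty steep enough to suppress this score can afford coefficients of size only $n\varepsilon/\sqrt{n\varepsilon}=\sqrt{n\varepsilon}$.

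The last boundary needs $w_{L-1}\asymp1/\varepsilon$, which gives $\varepsilon\gtrsim n^{-1/3}$.

The fitted boundary of class $l$ bends by an angle of order $w_{l+1}/w_l$ where it meets the boundary of class $l+1$, while the true boundary is flat. Hence $w_1\gtrsim\varepsilon^{-(L-1)}$, which gives $\varepsilon\gtrsim n^{-1/(2L-1)}$. This resembles the growth of weights needed to represent Boolean decision lists (Beigel, 1994).

Finally, the observations misclassified at the bend have logit errors of order $w_{l+1}$, so the likelihood charges $w_{l+1}^2/w_l$ per observation. A symmetric penalty cannot reserve features to absorb these errors. Then $w_l\gtrsim w_{l+1}^2/\varepsilon$, which gives $\varepsilon\gtrsim n^{-1/(2^L-1)}$.

## 5 Concluding remarks

Without a bound on the coefficients, a fixed convex penalty cannot reproduce the accuracy of subset selection in multinomial logistic regression, even for an isotropic Gaussian design. The loss is not a matter of computational hardness, since subset selection is feasible for fixed $d_0$. For $L\ge3$ much of it is caused by symmetries that penalties are customarily given.

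Several questions remain. We have determined the optimal rate for $d\le n^{1-\tau}$ and in the worst case over $d$, but not for each larger $d$. The exponents in Theorems 4 and 5 are not claimed to be sharp, and the dependence of the constants on $L$ has not been tracked. The lower bounds do not cover other loss functions, or penalties whose shape is learned from the data, such as the adaptive Lasso.

## Appendix A. Proofs of the upper bounds

We repeatedly use the following consequence of the triangle inequality: for probability vectors $p,q$ and any class $y$,

$$1-q_y\le2(1-p_y)+2h^2(p,q).\tag{6}$$

### A.1 A general bound

Let $\Phi(\theta)=\ln\sum_le^{\theta_l}$ and $p(\theta)=\nabla\Phi(\theta)$. Fix an orthogonal projection $P$ of $\mathbb R^d$, a constant $C_0$, an integer $s\ge0$ and $\nu\in[1/n,1]$. Consider representations

$$A=F+\sum_{j=1}^{2^L}Pb_jz_j^T,\qquad|b_j|_1\le1,\quad|z_j|\le n^{C_0},\quad\|F\|_F\le n^{C_0},\tag{7}$$

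where $F$ has at most $s$ nonzero rows. Put

$$\omega(\theta)=\sum_j\{\Phi(\theta+\nu z_j)+\Phi(\theta-\nu z_j)-2\Phi(\theta)\},\qquad\Omega=E\min\{1,\omega(A^TX)\}.$$

**Lemma 1.** *With probability at least $1-C/n$, all representations (7) satisfy*
$$H^2(A,B)\le\frac2n\big(\mathcal L(A)-\mathcal L(B)\big)+C\Omega+C\Lambda^5\,\frac{s+\nu^{-2}}n.$$

The proof combines the likelihood bound of Barron and Cover (1991) with Maurey's random sparsification (Pisier, 1981), as in Barron et al. (2008). The truncation in (8) below makes it insensitive to the scale of $A$.

*Proof.* We may assume that $|X_i|_\infty,|PX_i|_\infty\le\Lambda$ for all $i$. Both sides are then Lipschitz in $(F,z_1,z_2,\dots)$ with constants polynomial in $n$. So it suffices to treat $F$ and $z_j$ on a grid of mesh $n^{-C}$.

Let $k=\lceil\Lambda^4\nu^{-2}\rceil$. Let $\tilde b_j$ be the average of $k$ independent vectors with mean $b_j$ and values in $\{0,\pm e_1,\dots,\pm e_d\}$. Replacing $b_j$ by $\tilde b_j$ gives a random matrix $\tilde A$ with mean $A$. We write $\tilde E$ for expectation over this randomization. The tuple $(F,(z_j),(\tilde b_j))$ ranges over a fixed set of log-cardinality at most $C(s+k)\Lambda$.

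Let $Z=\operatorname{conv}\{\pm\nu z_j\}$. If $|Px|_\infty\le\Lambda$, Hoeffding's inequality gives $\zeta:=(\tilde A-A)^Tx\in Z/8$ with probability at least $1-e^{-c\Lambda^2}$.

Let $K(\theta',\theta)=\Phi(\theta')-\Phi(\theta)-p(\theta)^T(\theta'-\theta)$, which is the Kullback–Leibler divergence $KL(p(\theta),p(\theta'))$. By convexity, $K(\theta+\zeta,\theta)\le\omega(\theta)$ for $\zeta\in Z$. Define $\bar\omega(\vartheta)=\sup\{K(\theta_1,\theta_2):\theta_1,\theta_2\in\vartheta+Z/4\}$ and

$$q_y(\vartheta)=\begin{cases}p_y(\vartheta)e^{\bar\omega(\vartheta)},&\bar\omega(\vartheta)\le1,\\ e,&\text{otherwise.}\end{cases}\tag{8}$$

*Sample points.* Let $\theta=A^Tx$, where $x$ is a sample point. Suppose first that $K(\theta+\zeta',\theta)>1$ for some $\zeta'\in Z/8$. Then $q_y(\theta+\zeta)=e$ for all $\zeta\in Z/8$. Otherwise, for all $\zeta\in Z/8$,

$$\ln q_y(\theta+\zeta)\ge\ln p_y(\theta+\zeta)+K(\theta+\zeta,\theta)=\ln p_y(\theta)+\zeta^T\nabla\ln p_y(\theta).$$

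We have $\tilde E\zeta=0$, and all logits are polynomially bounded. So in both cases

$$\tilde E\ln q_y(\tilde A^Tx)\ge\ln p_{A,y}(x)-1/n.\tag{9}$$

*A new point.* Let $\zeta\in Z/8$ and $\theta_1,\theta_2\in\theta+\zeta+Z/4$. Both $\theta_1$ and $2\theta_2-\theta_1$ lie in $\theta+Z$, so

$$K(\theta_1,\theta_2)\le\Phi(\theta_1)+\Phi(2\theta_2-\theta_1)-2\Phi(\theta_2)\le K(\theta_1,\theta)+K(2\theta_2-\theta_1,\theta)\le2\omega(\theta).$$

Thus $\bar\omega(\theta+\zeta)\le2\omega(\theta)$. Also $h^2(p(\theta+\zeta),p(\theta))\le2\min\{1,\omega(\theta)\}$. For any probability vector $p^*$ it follows that

$$\sum_y\sqrt{q_y(\theta+\zeta)p^*_y}\le1-\tfrac14h^2(p(\theta),p^*)+C\min\{1,\omega(\theta)\}.$$

Since $q_y\le e$ always, the affinity $\mathcal A=E\sum_y\{q_y(\tilde A^TX)p_{B,y}(X)\}^{1/2}$ satisfies

$$\tilde E\mathcal A\le1-\tfrac14H^2(A,B)+C\Omega+1/n.\tag{10}$$

By Markov's inequality and a union bound, with probability at least $1-1/n$ every tuple satisfies

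$$\frac1{2n}\sum_i\ln\frac{q_{Y_i}(\tilde A^TX_i)}{p_{B,Y_i}(X_i)}\le\ln\mathcal A+\frac{C(s+k)\Lambda}n.$$

Use $\ln\mathcal A\le\mathcal A-1$, apply $\tilde E$, and insert (9) and (10). ∎

We record a special case. Suppose that $\|A-F\|_{1,2}\le R$ and $\nu R\le1$. Then (7) holds with $P=I$, $z_l=Re_l$ for $l\le L$, and the other $z_j=0$. For any $y$ the Hessian of $\Phi$ has norm at most $C(1-p_y)$, and $1-p_y$ changes by a bounded factor under bounded shifts of $\theta$. Therefore (6) gives

$$\Omega\le C\nu^2R^2\big\{P(Y\ne\eta_B(X))+H^2(A,B)\big\}.\tag{11}$$

### A.2 Shrinking the coefficients

Take a minimum spanning tree of $\beta_1,\dots,\beta_L$, with edge vectors $f_r$ ordered so that $|f_1|\le\dots\le|f_{L-1}|$. Then $B=\sum_rf_r\bar{\mathbf 1}_{S_r}^T$, where $S_r$ is the set of classes on one side of edge $r$. The *level* of a pair of classes is the largest index on the tree path between them. A pair $(l,k)$ of level $r$ has $|\beta_l-\beta_k|\ge|f_r|$.

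Fix $q\in\{1,2\}$ and $\varepsilon\le c$. Starting from $t_0=D_0=1$, define

$$t_r=\min\Big\{t_{r-1},\frac{D_{r-1}^q}{\varepsilon|f_r|}\Big\},\qquad\rho_r=t_r|f_r|,\qquad D_r=\max(1,\rho_r),\qquad A^\circ=\sum_rt_rf_r\bar{\mathbf 1}_{S_r}^T.$$

The lengths $\rho_r$ are nondecreasing and $A^\circ\in\mathcal M(d_0)$. Moreover,

$$D_r\le D_{r-1}^q/\varepsilon,\qquad\|A^\circ\|_{1,2}\le CD_{L-1},\qquad P(Y\ne\eta_B(X))\le C/D_1.\tag{12}$$

The last bound follows from $E\min(p_{B,l},p_{B,k})\le Ee^{-|(\beta_l-\beta_k)^TX|}\le\min(1,1/|f_1|)$.

Call $j$ a *break* if $t_j<t_{j-1}$. In that case $\rho_j=D_{j-1}^q/\varepsilon$. Consider a pair of level $r$. If there is no break $j\le r$, then $a_l^\circ-a_k^\circ=\beta_l-\beta_k$. Otherwise, with $j$ the last such break,

$$|a_l^\circ-a_k^\circ-t_r(\beta_l-\beta_k)|\le LD_{j-1},\qquad t_r|\beta_l-\beta_k|\ge\rho_r\ge D_{j-1}^q/\varepsilon.\tag{13}$$

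The *margins* of an observation $(x,y)$ under $A$ are $m_k=(a_y-a_k)^Tx$, $k\ne y$. Its loss is $\ln(1+\sum_ke^{-m_k})$. With $\varphi(t)=\ln(1+e^{-t})$, the derivative of the loss in $m_k$ lies in $[\varphi'(m_k),0]$. Hence

$$\mathcal L(A)-\mathcal L(B)\le\sum_i\sum_{k\ne Y_i}\big[\varphi((a_{Y_i}-a_k)^TX_i)-\varphi((\beta_{Y_i}-\beta_k)^TX_i)\big]_+.\tag{14}$$

**Lemma 2.** *If $q=2$, then $E[\mathcal L(A^\circ)-\mathcal L(B)]_+\le Cn\varepsilon$.*

*Proof.* Only pairs as in (13) contribute to (14). For such a pair put $U=t_r(\beta_l-\beta_k)^TX$. Then $(a_l^\circ-a_k^\circ)^TX=(1+b)U+U'$, where $|b|\le1/2$ and $U'$ is a centered Gaussian variable independent of $U$, with standard deviation at most $LD_{j-1}$. We have $p_{B,l}(X)\le\min(1,e^U)$, and the density of $U$ is at most $\varepsilon/D_{j-1}^2$. So the expected contribution per observation is at most

$$\frac\varepsilon{D_{j-1}^2}\,E\int\min(1,e^u)\,\varphi((1+b)u+U')\,du\le\frac{C\varepsilon\,(1+EU'^2)}{D_{j-1}^2}\le C\varepsilon.\qquad∎$$

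For $q=1$ the shrunken matrix makes costly training errors. They can be repaired with irrelevant features.

**Lemma 3.** *Let $q=1$ and $n^{-1/3}\le\varepsilon\le c$. Let $A=\sum_rf'_r\bar{\mathbf 1}_{S_r}^T$ with nonrandom $f_r'$ such that $|f'_r-t_rf_r|\le C\varepsilon\rho_r$. Suppose that $A$ and $B$ vanish on a set $J_0$ of at least $n\varepsilon\Lambda^{2L+1}$ rows. Then there are a random $F\in\mathcal M$ vanishing outside $J_0$ and a variable $U\ge0$ with $EU\le Cn\varepsilon$ such that, with probability at least $1-C/n$,*
$$\|F\|_F\le n^L,\qquad\mathcal L(A+F)\le\mathcal L(B)+U.$$

*Proof.* By (13), every pair of level $r$ satisfies $a_l-a_k=t_r(\beta_l-\beta_k)+\Delta_{lk}$ with $|\Delta_{lk}|\le C\varepsilon\rho_r$. Call the level $r$, and its pairs, *long* if $\varepsilon\rho_r\ge1$, and *short* otherwise. With probability at least $1-C/n$, for all observations and pairs,

$$|\Delta_{lk}^TX_i|\le\varepsilon\rho_r\Lambda,\qquad(\beta_{Y_i}-\beta_k)^TX_i\ge-2\Lambda.$$

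Let $I$ be the set of $i$ such that $t_r|(\beta_l-\beta_k)^TX_i|\le\varepsilon\rho_r\Lambda^{2L}$ for some long pair. Each $i$ belongs to $I$ with probability at most $C\varepsilon\Lambda^{2L}$. So $|I|\le|J_0|/16$ with probability at least $1-1/n$.

The features in $J_0$ are independent of $I$ and of the labels. With the same probability, their $|I|\times|J_0|$ design matrix therefore has smallest singular value at least $\sqrt{|J_0|}/2$. For each class $y$, let $g_y$ be the shortest vector supported on $J_0$ with $g_y^TX_i=1\{Y_i=y\}$ for all $i\in I$. Then $|g_y|\le1$. Given $I$ and the labels, the $J_0$-coordinates of the other observations are independent of $g_y$. So we may also assume that $|g_y^TX_i|\le\Lambda$ for all $i$.

Write $y\sim_rl$ if $y=l$ or $y$ and $l$ are connected by edges of index less than $r$. Let $F$ be the centered version of the matrix with $l$-th column

$$\sum_{r\text{ long}}\varepsilon\rho_r\Lambda^{2r}\sum_{y\sim_rl}g_y.$$

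By (12), $\|F\|_F\le n^L$. In the margin of a pair of level $r$, all terms of index greater than $r$ cancel.

Consider a long pair $(Y_i,k)$ of level $r$. If $i\in I$, the term of index $r$ adds exactly $\varepsilon\rho_r\Lambda^{2r}$ to the margin, and all other contributions sum to at least $-C\varepsilon\rho_r\Lambda^{2r-1}$. If $i\notin I$, then $t_r(\beta_{Y_i}-\beta_k)^TX_i>\varepsilon\rho_r\Lambda^{2L}$, and all other contributions are at most $C\varepsilon\rho_r\Lambda^{2L-1}$ in absolute value. In both cases the margin under $A+F$ exceeds $\Lambda$. So long pairs contribute at most $L$ to (14).

For a short pair, $t_r=1$ and $F$ has no effect. Put $M=(\beta_l-\beta_k)^TX$ and $\Delta_{lk}^TX=bM+M'$. Here $|b|\le C\varepsilon$, and $M'$ is independent of $M$ with standard deviation at most $C\varepsilon\rho_r\le C$. Since $p_{B,l}\le\sigma(M)$, the expected contribution to (14) per observation is at most

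$$E\big[e^{-|M|/2}(|bM|+|M'|)e^{|M'|}\big]\le C\varepsilon+C\varepsilon\rho_r\,Ee^{-|M|/2}\le C\varepsilon.$$

Take $U$ to be $L$ plus the sum of the short-pair terms in (14). ∎

### A.3 Proposition 1 and the upper bounds in Theorems 2 and 3

For Proposition 1, take $q=2$ and $\varepsilon=1/n$. By (12), $A^\circ$ is feasible. Apply Lemma 2 together with Lemma 1 for $z_j=0$ and $\nu=1$. The case $s=d$ gives the bound $\Lambda^Cd/n$ for the group Lasso path, and for (4) when $J$ contains all the features.

For Theorem 3, take $q=2$ and $\varepsilon=n^{-1/(2^L-1)}$. For Theorem 2, take $q=1$ and $\varepsilon=n^{-1/(2L-1)}$, and assume $d\ge s_0$. In both cases (12) yields

$$D_1\le1/\varepsilon,\qquad D_{L-1}\le D_1\sqrt{n\varepsilon^3}.$$

Let $\widehat B$ minimize $\mathcal L$ under $Pen\le R$. Here $R$ is the first power of two above a sufficiently large constant multiple of $D_1\sqrt{n\varepsilon^3}$.

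For the group Lasso, $A^\circ$ is feasible. For (4), the matrix $A^\circ+F$ of Lemma 3 is feasible, where $J_0$ is $J$ with the significant features removed. Thus, with probability at least $1-C/n$, $\mathcal L(\widehat B)-\mathcal L(B)$ is at most a nonnegative variable with mean at most $Cn\varepsilon$.

Apply Lemma 1 with $\nu=(n\varepsilon)^{-1/2}\Lambda^{-2}$, taking $s=0$ for the group Lasso and $s=s_0$ for (4). Since $\nu R\le CD_1\varepsilon\Lambda^{-2}$, (11) and (12) give $\Omega\le C\Lambda^{-4}\{\varepsilon+H^2(\widehat B,B)\}$. Absorbing the last term, we obtain $E\,H^2(\widehat B,B)\le\Lambda^C\varepsilon$. ∎

### A.4 The upper bound in Theorem 1

**Lemma 4.** *Let $\theta_0,z\in\mathbb R^L$, $\phi(t)=\Phi(\theta_0+tz)$ and $\pi(t)=p(\theta_0+tz)$. For $0<b\le1/\Lambda$ put $\Delta(t)=\phi(t+b)+\phi(t-b)-2\phi(t)$. If $U\sim N(0,1)$, then for every probability vector $p^*$,*
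$$E\min\{1,\Delta(U)\}\le Cb\Lambda\,E\,h^2(\pi(U),p^*)+1/n.$$

*Proof.* For $s<t$ we have $h^2(\pi(s),\pi(t))=2(1-e^{-\psi(s,t)})\asymp\min\{1,\psi(s,t)\}$, where

$$\psi(s,t)=\frac{\phi(s)+\phi(t)}2-\phi\Big(\frac{s+t}2\Big)=\frac12\int_s^t\min(x-s,t-x)\,\phi''(x)\,dx.$$

Let $I$ be an interval of length $1/\Lambda$, and let $3I$ and $7I$ be its concentric dilates. Each coordinate of $\pi$ is log-concave, hence unimodal. Therefore

$$\int_I\min(1,\Delta)\le C\int_{\mathbb R}|\pi(t+b)-\pi(t-b)|_1\,dt\le Cb.$$

Also $\int_I\Delta\le b^2\int_{3I}\phi''$. If $s$ and $t$ lie in the first and last sevenths of $7I$, then $\psi(s,t)\ge(2\Lambda)^{-1}\int_{3I}\phi''$. Together these bounds give

$$\int_I\min(1,\Delta)\le Cb\,h^2(\pi(s),\pi(t))\le Cb\,\{h^2(\pi(s),p^*)+h^2(\pi(t),p^*)\}.$$

Averaging over $s$ and $t$ bounds the left side by $Cb\Lambda\int_{7I}h^2(\pi,p^*)$. Cover $[-\Lambda,\Lambda]$ by adjacent intervals $I$. The Gaussian density varies by a bounded factor on each $7I$. Summing the inequalities with Gaussian weights proves the lemma. ∎

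Let $\varepsilon=n^{-1/3}$ and $q=1$, and let $\widehat B$ minimize $\mathcal L$ over (3). Since $|v_S|_\infty\le\varepsilon$, every $d_0$-sparse vector $f$ satisfies $|f-Pf|\le C\varepsilon|f|$. So Lemma 3 applies to

$$f_r'=t_rPf_r+\varepsilon t_r|f_r|_1v_{S_r},$$

with $J_0$ equal to $J$ without the significant features. The resulting matrix $A+F$ belongs to (3). Hence $\mathcal L(\widehat B)-\mathcal L(B)\le U$ with probability at least $1-C/n$, where $EU\le Cn\varepsilon$.

Every matrix $A$ in (3) has a representation (7) with $z_S=\alpha_S\bar{\mathbf 1}_S$ and $s=(2^L+1)s_0$. It also satisfies $A^Tv_S=\varepsilon z_S$. Take $\nu=\varepsilon\Lambda^{-2}$. For each $S$, condition on the component of $X$ orthogonal to $v_S$, which determines $p_{PB}(X)$. Lemma 4 with $U=v_S^TX$, $z=\varepsilon z_S$ and $b=\Lambda^{-2}$ gives

$$\Omega\le C\Lambda^{-1}H^2(A,PB)+C/n.$$

Next, $H^2(PB,B)\le C\varepsilon$. Indeed, the derivative of a class probability in a margin $m_k$ is at most $\sigma'(m_k)$. So $H^2(PB,B)$ is at most the sum of $E|\sigma(f^TX)-\sigma((Pf)^TX)|$ over $f=\beta_l-\beta_k$. Each term is at most $C\varepsilon$, by interpolating between $f$ and $Pf$ and using $E\{\sigma'(f^TX)|g^TX|\}\le C|g|/|f|$.

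Thus $\Omega\le C\Lambda^{-1}\{H^2(A,B)+\varepsilon\}+C/n$. Since $s+\nu^{-2}\le\Lambda^Cn\varepsilon$, Lemma 1 yields $E\,H^2(\widehat B,B)\le\Lambda^C\varepsilon$. ∎

## Appendix B. Proofs of the lower bounds

We work in the list model and write $H^2(A)$ and $\mathcal E(A)$ for the losses under it. For fixed $n$ and $T\to\infty$ in (5), the law of the sample converges in total variation, and both losses converge uniformly in $A$. All final inequalities have a constant factor to spare, so they transfer to some $B\in\mathcal M(3)$.

"With high probability" means with probability tending to one, uniformly in the penalty and in $d$. Outer probability is used for events that need not be measurable. Put $w_l=|a_l-a_L|$.

### B.1 Geometry of accurate fits

Call the pairs $(l,L)$, $l\le L-1$, and $(l,l+1)$, $l\le L-2$, *adjacent*. For such a pair $(l,k)$, let $x^\perp$ be the projection of $x$ onto the plane $\mathbb R^3\cap u_l^\perp$. There is a disc $Q$ in this plane such that on the *cylinder* $\{x:x^\perp\in Q,\ |u_l^Tx|<c\}$:

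- $\eta^*(x)=l$ if $u_l^Tx>0$, and $\eta^*(x)=k$ otherwise;
- $|u_j^Tx|\ge c$ for all $j\ne l$.

Indeed, center the disc at the coefficient vector of the polynomial $-(t-l)^2$ if $k=L$, and of $t-l$ otherwise.

**Lemma 5.** *Let $\varepsilon\le\kappa\le c$, $H^2(A)\le\kappa$ and $\mathcal E(A)\le\delta$. Then*
$$a_l-a_k=w_l(u_l+\Delta_{lk}),\quad|\Delta_{lk}|\le C\kappa\qquad(l<k),$$
$$w_{l+1}\le C\min(\kappa,\delta)\,w_l\quad(l\le L-2),\qquad w_{L-1}\ge c/\kappa.$$
*There is a constant $c_0\in(0,1]$ such that $H^2(A)\le c_0\varepsilon$ also implies $w_{L-1}\le C/\varepsilon$.*

*Proof.* By (6), $E\{1-p_{A,\eta^*(X)}(X)\}\le C\kappa$. So $\eta_A\ne\eta^*$ with probability at most $C\kappa$. On the cylinders with $l\le L-2$ the Bayes class has conditional probability at least $2/3$, so there the probability of disagreement is also at most $3\delta$.

Fix an adjacent pair $(l,k)$. We have $a_l\ne a_k$, since otherwise one of the two classes is never predicted. Write the direction of $a_l-a_k$ as $u_l\cos\alpha+v\sin\alpha$, where $v\perp u_l$ is a unit vector and $\alpha\in[0,\pi]$. With probability at least $c$, both $X^\perp\in Q$ and $|v^TX|\ge c$. Given this, with probability at least $c\alpha$ the point $X$ lies in the cylinder and $u_l^TX$ and $(a_l-a_k)^TX$ have opposite signs. At such a point $\eta_A\ne\eta^*$. Thus $\alpha\le C\kappa$, and also $\alpha\le C\delta$ if $l\le L-2$.

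Project the identity

$$a_{l+1}-a_L=(a_l-a_L)-(a_l-a_{l+1})\tag{15}$$

onto $u_l^\perp$. Since $u_{l+1}$ is not parallel to $u_l$, we get $cw_{l+1}\le C\min(\kappa,\delta)(2w_l+w_{l+1})$. This proves the bound on $w_{l+1}$. The formula for $a_l-a_k=(a_l-a_L)-(a_k-a_L)$ follows.

In the cylinder of $(L-1,L)$, fix all coordinates except $t=u_{L-1}^Tx$. On one side of $t=0$ the margin of the Bayes class against the other class is at most $w_{L-1}|t|$. Hence $C\kappa\ge c\int_0^ce^{-w_{L-1}t}dt$, which gives $w_{L-1}\ge c/\kappa$.

Finally, the true probabilities satisfy

$$c\varepsilon\le E\min(p_{L-1},p_L)\le2E\min(p_{A,L-1},p_{A,L})+2H^2(A)\le2/w_{L-1}+2H^2(A).$$

This gives the last claim. ∎

### B.2 The score at an accurate fit

Let $\mathbf X$ be the $n\times d$ design matrix, and let $\Xi$ be the matrix with rows $\xi_i=e_{Y_i}-p_A(X_i)$. Put

$$G=\mathbf X^T\Xi=-\nabla\mathcal L(A),\qquad\varrho=\|\Xi\|_F>0.$$

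Note that $G\mathbf 1=0$.

**Lemma 6.** *Suppose that*
$$\Lambda^2/(n\sqrt d)\le\varepsilon\le\Lambda^{-7}\min(1,d/n).\tag{16}$$
*Fix at most $L+2$ matrices $V$, each with $d$ rows and at least $d/8$ orthonormal columns. With high probability, every $A$ with $H^2(A)\le c_0\varepsilon$ satisfies:*

*(a) $\langle G,A\rangle\le C\Lambda\sqrt d\,\varrho$, $\ \sum_i|\xi_i|\le\sqrt d\,\varrho$ and $\|G\|_F\le3\sqrt d\,\varrho$;*

*(b) there is a class $y$ with $|V^TGe_y|_1\ge cd\varrho$ for all the matrices $V$;*

*(c) $\mathcal L(A)+\langle G,A\rangle\le d$.*

*Proof.* With high probability, all $r\in\mathbb R^n$ with at most $d/\Lambda^2$ nonzero entries satisfy

$$|\mathbf X^Tr|\le2\sqrt d\,|r|,\qquad|V^T\mathbf X^Tr|_1\ge d|r|/16.\tag{17}$$

Indeed, for a fixed unit $r$ the vector $\mathbf X^Tr$ is standard Gaussian, so slightly stronger bounds fail with probability at most $e^{-cd}$. The unit vectors in question have a $c$-net, built support by support, of size $(Cn)^{d/\Lambda^2}=e^{o(d)}$.

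Put $N=\min\{n,(n^2\varepsilon^2d\Lambda^2)^{1/3}\}$ and $m=\Lambda\sqrt{d/N}$. By (16),

$$N=n\min(1,\varepsilon m),\qquad\Lambda^2\le N\le d/\Lambda^4,\qquad m\ge\Lambda^3.$$

Apply Lemma 5 with $\kappa=\varepsilon$. Call $i$ *exceptional* if $|\Delta_{lk}^TX_i|>\varepsilon m$ for some pair. By (17), any $d/\Lambda^2$ or fewer rows of $\mathbf X$ form a matrix of operator norm at most $2\sqrt d$. So there are at most $Cd/m^2=CN/\Lambda^2$ exceptional indices.

Let $W_i=1-p_{A,Y_i}(X_i)$ and $W=\sum_iW_i$. Then $W_i\le|\xi_i|\le2W_i$. With high probability, at least $cN$ observations lie in the cylinder of $(L-1,L)$ and satisfy $|u_{L-1}^TX_i|\le\varepsilon m$. One of them is not exceptional. Since $w_{L-1}\le C/\varepsilon$, it has a margin at most $C_1m$. Therefore

$$W\ge\tfrac12e^{-C_1m}.\tag{18}$$

Let $I$ consist of the exceptional indices and those with $\min_l|u_l^TX_i|\le C_2\varepsilon m$, where $C_2$ is a large constant. With high probability $|I|\le CN$, and $Y_i=\eta^*(X_i)$ for all $i\notin I$. Since every $w_l\ge c/\varepsilon$, all margins outside $I$ exceed $(C_1+1)m$. By (18),

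$$\sum_{i\notin I}W_i\le2nLe^{-m}W.\tag{19}$$

The factor $e^{-m}$ is smaller than any power of $1/n$. Hence $W\le C\sqrt N\varrho$. Moreover, deleting the rows outside $I$ changes both $\Xi$ and $G$ by $o(\varrho)$ in Frobenius norm. This and (17) give the last two bounds of (a). Applying (17) to the longest column of $\Xi$, restricted to $I$, gives (b).

Write $p_{ik}=p_{A,k}(X_i)$. By Jensen's inequality and (18),

$$\langle G,A\rangle=\sum_i\sum_{k\ne Y_i}p_{ik}\ln\frac{p_{iY_i}}{p_{ik}}\le W\ln\frac{nL}W\le Cm\sqrt N\varrho=C\Lambda\sqrt d\,\varrho.$$

The same identity shows that $\mathcal L(A)+\langle G,A\rangle$ is the sum of the entropies of the vectors $p_A(X_i)$. This sum is at most $|I|\ln L+o(1)\le d$. ∎

### B.3 The likelihood cost of a bend

**Lemma 7.** *Let $\varepsilon\le\Lambda^{-7}$. With high probability the following holds for all $A$ with $H^2(A)\le c$. If $\chi\ge C\Lambda^2\{\mathcal L(A)+\|A\|_{1,2}^2\}/n$, then*
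$$(w_l/\chi)^{2^{l-1}}\le w_1/\chi,\qquad l=1,\dots,L-1.$$

*Proof.* It suffices to show that $w_{l+1}^2\le\chi w_l$ for $l\le L-2$. By Lemma 5, $w_1\ge\dots\ge w_{L-1}\ge1$.

For each adjacent pair $(l,k)$ with $l\le L-2$, choose two discs $Q_1,Q_2\subset Q$ whose Gaussian centroids $\mu_1,\mu_2$ are linearly independent. For dyadic $b\in[\Lambda^2/n,c]$ consider the slabs $\{x:x^\perp\in Q_j,\ 0<\pm u_l^Tx<b\}$. By Chernoff bounds and a union bound, with high probability each slab has the following properties:

- it contains at least $cnb$ observations, all with $Y_i=\eta^*(X_i)$;
- their mean is $\bar X=\mu_j+\bar tu_l+\zeta$, where $|\bar t|\le b$ and $|\zeta|_\infty\le\Lambda/\sqrt{nb}$.

The loss of an observation is nonnegative and is at least minus any of its margins. So $\pm(a_l-a_k)^T\bar X\ge-\mathcal L(A)/(cnb)$, with the sign of the slab. Using both signs and both discs bounds $|(a_l-a_k)^\perp|$. By (15) and Lemma 5, we obtain

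$$w_{l+1}\le C\Big\{bw_l+\frac{\Lambda\|A\|_{1,2}}{\sqrt{nb}}+\frac{\mathcal L(A)}{nb}\Big\}.$$

Choose a dyadic $b\asymp w_{l+1}/w_l$ small enough that the first term is at most $w_{l+1}/2$. If $b\ge\Lambda^2/n$, then either $w_{l+1}^2b\le C\Lambda^2\|A\|_{1,2}^2/n$ or $w_{l+1}b\le C\mathcal L(A)/n$. If $b<\Lambda^2/n$, the first of these bounds holds trivially. Since $w_{l+1}\ge1$, either bound gives $w_{l+1}^2/w_l\le\chi$. ∎

### B.4 The lower bounds in Theorems 1–3 and the proof of Theorem 4

Fix a convex penalty, a number $\varepsilon$ satisfying (16), and $\delta>0$. Put $\delta'=\min(\varepsilon,\delta)$.

*Choice of the model.* Form $M=\lfloor d/3\rfloor$ disjoint triples of features. Consider the copies $\iota=(j,y,\pm)$ of the list model that use triple $j$, cyclically relabel the classes so that $y$ comes first, and replace $x$ by $\pm x$. Call $A$ *good* for a copy if $H^2(A)\le c_0\varepsilon$ and $\mathcal E(A)\le\delta$ under that copy.

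Let $\mathcal T_\iota$ be the set of real $t$ such that $\{Pen\le t\}$ contains a good matrix for $\iota$. These sets are closed upwards, hence nested. Draw the data from a copy $\iota^*$ whose set is smallest. If $\mathcal T_{\iota^*}$ is empty, the path has no good point.

Otherwise fix $t\in\mathcal T_{\iota^*}$. For every $\iota$, choose a nonrandom good matrix $A_\iota$ with $Pen(A_\iota)\le t$. Suppose that the path contains a point $\widehat B$ that is good for $\iota^*$ and has $Pen(\widehat B)\ge t$. We show that, on an event of high probability, this forces

$$\varepsilon\ge\frac c{\Lambda\sqrt d}\qquad\text{for any convex penalty},\tag{20}$$

$$\varepsilon\,\delta'^{\,L-2}\ge\frac c{\Lambda\sqrt d}\qquad\text{for an even penalty},\tag{21}$$

$$\varepsilon\,\delta'^{\,L-1-l}\ge\frac{c\,n}{\Lambda^4d}\Big(\frac{\sqrt d}n\Big)^{1/2^{l-1}},\quad l\le L-1,\qquad\text{for a symmetric penalty}.\tag{22}$$

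The probability bounds are uniform in $t$. We may therefore take $t=\min\mathcal T_{\iota^*}$ if the minimum exists, and let $t$ decrease to the infimum otherwise. Consequently, if the relevant inequality is false, then with high probability the path contains no good point.

Let $G$ and $\varrho$ refer to $\widehat B$. Since sublevel sets are convex, (1) and Lemma 6(a) give

$$\langle G,A\rangle\le\langle G,\widehat B\rangle\le C\Lambda\sqrt d\,\varrho\qquad\text{whenever }Pen(A)\le Pen(\widehat B).\tag{23}$$

Let $V_0$ be the $d\times M$ matrix whose $j$-th column $u^{(j)}$ is the copy of $u_1$ on triple $j$. By Lemma 5,

$$A_\iota=w_\iota\{\pm u^{(j)}(e_y-\mathbf 1/L)^T+E_\iota\},\qquad\|E_\iota\|_F\le C\varepsilon,\qquad w_\iota\ge\frac c{\varepsilon\delta'^{\,L-2}}.$$

So (23) implies, for all $\iota=(j,y,\pm)$,

$$\pm(V_0^TGe_y)_j+\langle G,E_\iota\rangle\le C\varepsilon\delta'^{\,L-2}\Lambda\sqrt d\,\varrho.\tag{24}$$

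*General penalties.* The matrices $E_\iota$ are nonrandom, so with high probability $|E_\iota^TX_i|\le\varepsilon\Lambda$ for all $\iota$ and $i$. By Lemma 6(a), $|\langle G,E_\iota\rangle|\le\varepsilon\Lambda\sqrt d\,\varrho$. Using both signs in (24) gives $|V_0^TGe_y|_\infty\le C\varepsilon\Lambda\sqrt d\,\varrho$ for all $y$. By Lemma 6(b) the left side is at least $c\varrho$ for some $y$. This proves (20).

*Even penalties.* Now (23) applies also to $-A_\iota$, so (24) holds for the absolute value of its left side. Let $\Gamma_y$ be the linear map $G\mapsto(\langle G,E_{(j,y,+)}\rangle)_{j\le M}$. Its squared Hilbert–Schmidt norm is at most $C\varepsilon^2M$. Keeping the left singular vectors of its $\lceil M/2\rceil$ smallest singular values gives a nonrandom matrix $O_y$ with orthonormal columns and $\|O_y^T\Gamma_y\|_{op}\le C\varepsilon$.

Apply Lemma 6 with the matrices $V_0O_y$. For some $y$,

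$$c\sqrt d\,\varrho\le|O_y^TV_0^TGe_y|\le\sqrt M\,C\varepsilon\delta'^{\,L-2}\Lambda\sqrt d\,\varrho+C\varepsilon\sqrt d\,\varrho.$$

The last term can be absorbed, which proves (21).

*Symmetric penalties.* Let $g,b\in\mathbb R^L$ have zero sums, and let $\pi$ be a uniformly random permutation of the coordinates. Then $E\langle g,\pi b\rangle^2=|g|^2|b|^2/(L-1)$, and hence $E|\langle g,\pi b\rangle|\ge|g||b|/(L-1)$.

Permute the rows and the columns of $\widehat B$ at random, and then give each row the sign that makes its inner product with the corresponding row of $G$ nonnegative. This does not change the penalty. Averaging (23) gives

$$\frac{\|G\|_{1,2}\,\|\widehat B\|_{1,2}}{(L-1)d}\le\langle G,\widehat B\rangle\le C\Lambda\sqrt d\,\varrho.$$

By Lemma 6(b) with $V=I_d$, $\|G\|_{1,2}\ge cd\varrho$. So $\|\widehat B\|_{1,2}\le C\Lambda\sqrt d$. Also $\langle G,\widehat B\rangle\ge0$, so $\mathcal L(\widehat B)\le d$ by Lemma 6(c). Lemma 7 therefore applies with $\chi=C\Lambda^4d/n$, and $w_1/\chi\le n/\sqrt d$. Since $w_l\ge c/(\varepsilon\delta'^{\,L-1-l})$ by Lemma 5, (22) follows.

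*Theorems 1–3.* Take $\delta=1$, and let $\varepsilon$ be $\Lambda^{-7}$ times the minimum in the lower bound. In Theorem 3 we may assume $d\le n^2$, since otherwise the bound follows from Theorem 1. Then (16) holds, while (20), (21), or (22) with $l=L-1$, respectively, is false. So with high probability every point on the path has $H^2>c_0\varepsilon$. ∎

*Theorem 4.* Take $\varepsilon=\Lambda^{-7}$, and let $\delta$ be twice the claimed bound. Since $d\ge n$, (16) holds, while (21), or (22) with $l=L-2$, is false. So with high probability every point on the path with $H^2\le c_0\Lambda^{-7}$ has $\mathcal E>\delta$. ∎

### B.5 Proof of Theorem 5

Take $\varepsilon=n^{-1/2^L}$ and $B$ as in (5) with $T$ large. All distances $|\beta_l-\beta_k|$ are at least $1/\varepsilon$, and $\sigma\varphi$ is integrable. Hence $E\mathcal L(B)\le Cn\varepsilon$. By (12), the matrix $A^\circ$ of Lemma 2 satisfies

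$$\|A^\circ\|_{1,2}\le C\varepsilon^{1-2^{L-1}}=C\sqrt n\,\varepsilon.$$

Put $\kappa=\Lambda^{2a+1}\varepsilon$. Comparing $\widehat B$ with $A^\circ$ and using Markov's inequality, with high probability

$$\mathcal L(\widehat B)\le n\kappa,\qquad\|\widehat B\|_{1,2}\le\sqrt n\,\kappa.$$

Lemma 1 and (11), with $s=0$, $R=\sqrt n\kappa$ and $\nu=1/(\Lambda R)$, now give $H^2(\widehat B)\le C\kappa$. By Lemma 5, $w_{L-2}\ge c/\{\kappa\,\mathcal E(\widehat B)\}$. Lemma 7 with $\chi=C\Lambda^2\kappa$ gives $(w_{L-2}/\chi)^{2^{L-3}}\le\sqrt n$. Hence, with high probability,

$$\mathcal E(\widehat B)\ge c\Lambda^{-2}\kappa^{-2}n^{-1/2^{L-2}}\ge\Lambda^{-C}n^{-1/2^{L-1}}.\qquad∎$$
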